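# On necessary and sufficient conditions for a characterization of probability distributions by two maxima with several common components

Claude

*Autonomous unpublished manuscript*

**Abstract:**
Let $U=\max(X,a_1Z_1,\dots,a_nZ_n)$ and $V=\max(Y,c_1Z_1,\dots,c_nZ_n)$, where the components are independent with a common support, the $Z_j$ are identically distributed and the coefficients are known. For $n=2$ and positive coefficients, Prakasa Rao (2024) stated that the law of $(U,V)$ determines the laws of the components, under a smoothness condition when $a_1\ne a_2$. We find a necessary and sufficient condition for this conclusion, for every $n$ and every interval of support, without any smoothness. For $n=2$ it corrects the earlier statement and removes its smoothness condition. For $n\ge3$ a new obstruction appears, described by the common zeros of certain exponential sums. When the support is the real line, we also settle the problem for coefficients of arbitrary signs, assuming a continuous law for $Z_1$ if some $a_jc_j<0$. The sufficiency result for positive coefficients extends to max-independent components with a given generator, and always fails on the real line if the generator is unknown.

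**Keywords:**
Identifiability; Kotlarski's theorem; Maxima; Exponential sums; Mean-periodic functions; Max-independence.

**MSC 2020: Primary 62E10**

## 1. Introduction

Consider independent random variables $X,Y,Z_1,\dots,Z_n$, where the $Z_j$ share a distribution function $F$. For known constants $a_j,c_j$, put

$$U=\max(X,a_1Z_1,\dots,a_nZ_n),\qquad V=\max(Y,c_1Z_1,\dots,c_nZ_n).\tag{1.1}$$

We ask when the law of $(U,V)$ determines $F_X$, $F_Y$ and $F$.

Kotlarski (1978) showed that it does when $n=1$, $a_1=c_1=1$ and the three supports agree. Klebanov (1973) treated two maxima without the terms $X,Y$, with positive coefficients and distinct ratios $c_j/a_j$. Prakasa Rao (2023) considered dependent versions of both results. The analogue of (1.1) for sums, with $n=2$, was studied by Li and Zheng (2019) and Feldman (2024).

The closest result is Theorem 2.2 of Prakasa Rao (2024). It asserts uniqueness for $n=2$, positive coefficients and any common support, provided that $a_1=a_2$ or $F$ is continuously differentiable. That statement needs a further hypothesis: if the support is $[1,2]$ and all coefficients equal $1/2$, then $(U,V)=(X,Y)$. Its proof also has a gap, because the two sides of its equation (2.7) have the same limit, so that its equation (2.8) does not follow.

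We determine exactly when uniqueness holds, for every $n$. Theorem 2.2 below covers positive coefficients and every interval of support. Theorem 2.3 covers all signs on the real line. It includes the sign pattern for which Prakasa Rao (2024, Theorem 2.3) obtained only relations between two possible solutions. Section 3 deals with max-independent variables.

The use of zeros of exponential sums in characterization problems goes back to Linnik (cf. Kagan, Linnik and Rao (1973)). Belomestny (2005) gave necessary and sufficient conditions for recovering $F$ from a single maximum $\max_j a_jZ_j$ with positive coefficients. When all the ratios $c_j/a_j$ coincide, the proof of Theorem 2.2 leads to that one-dimensional problem, for which no novelty is claimed.

## 2. Conditions for identifiability by maxima of independent random variables

For distinct ratios, Klebanov (1973) obtained the following result (cf. Prakasa Rao (1992), Theorem 2.8.1).

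**Theorem 2.1:** Let $X_1,\dots,X_n$ be independent positive random variables whose distribution functions do not vanish on $(0,\infty)$. If $a_j,c_j>0$ and the ratios $c_j/a_j$ are pairwise distinct, then the law of $(\max_j a_jX_j,\max_j c_jX_j)$ determines the law of each $X_j$.

We borrow from its proof the idea of separating the terms according to their ratios, but we allow the ratios to repeat.

Call the model (1.1) *identifiable on $D$* if two triples $(F_X,F_Y,F)$ and $(\tilde F_X,\tilde F_Y,\tilde F)$ must coincide whenever all six laws have support $D$ and the triples give the same law of $(U,V)$. We write $G$ for the joint distribution function of $(U,V)$. A tilde marks every object built from the second triple.

For positive coefficients, let $\Lambda$ be the set of ratios $c_j/a_j$, and define

$$J_\lambda=\{j:c_j=\lambda a_j\},\qquad P_\lambda(z)=\sum_{j\in J_\lambda}a_j^{\,z},\qquad \lambda\in\Lambda,\ z\in\mathbb C .$$

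**Theorem 2.2:** (Positive coefficients) Let all $a_j,c_j$ be positive, and let $D\subset\mathbb R$ be a closed interval with endpoints $-\infty\le\ell<r\le\infty$. The model (1.1) is identifiable on $D$ if and only if the following three conditions hold.

- **(A)** If $\ell$ is finite and nonzero, then $a_j\ell\le\ell$ and $c_j\ell\le\ell$ for all $j$, and $a_j=c_j=1$ for some $j$.
- **(B)** If $\ell\ge0$ and $r=\infty$, then the functions $P_\lambda$, $\lambda\in\Lambda$, have no common zero with $\operatorname{Re}z>0$.
- **(C)** If $\ell<0\le r$, then the functions $P_\lambda$, $\lambda\in\Lambda$, have no common zero with $\operatorname{Re}z<0$.

The conditions remain sufficient for any closed set $D$ with $\inf D=\ell<r=\sup D$.

The proof uses one lemma. A *dilation operator* is a finite sum $Tf(x)=\sum_k w_kf(x/\alpha_k)$ with $w_k$ real and $\alpha_k>0$. Its *symbol* is $\sum_k w_k\alpha_k^z$. Such operators commute, their symbols multiply under composition, and an operator is determined by its symbol.

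We also need the following theorem of Schwartz (1947). *In the space of continuous complex functions on $\mathbb R$ with the topology of locally uniform convergence, every nonzero closed translation-invariant subspace contains a function $e_z(y)=e^{-zy}$ with $z\in\mathbb C$.*

**Lemma 2.1:** Let $f:(0,\infty)\to\mathbb R$ be locally bounded, either right-continuous or left-continuous, and not identically zero. Suppose that $Tf=0$ for every $T$ in a nonempty family $\mathcal T$ of nonzero dilation operators. If $f(x)\to0$ as $x\to\infty$, then

1. the symbols of the operators in $\mathcal T$ have a common zero with $\operatorname{Re}z>0$;
2. $f$ is unbounded;
3. $f$ does not vanish identically near $\infty$.

If instead $f(x)\to0$ as $x\to0$, the same holds with $\operatorname{Re}z<0$ in assertion 1 and with $0$ in place of $\infty$ in assertion 3.

**Proof:** The second case follows from the first applied to $f(1/x)$.

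Put $g_0(y)=f(e^y)$. By one-sided continuity, $g_0$ is not zero almost everywhere. Hence $g=\varphi*g_0\not\equiv0$ for some smooth $\varphi$ of compact support.

For a compactly supported complex measure $\mu$, write $\hat\mu(z)=\int e^{zy}\mu(dy)$, so that $\mu*e_z=\hat\mu(z)e_z$. By Schwartz's theorem, the closed span of the translates of $g$ contains some $e_z$. For this $z$,

$$\mu*g=0\quad\Longrightarrow\quad\hat\mu(z)=0.\tag{2.1}$$

For $T\in\mathcal T$, the measure $\mu_T=\sum_kw_k\delta_{\log\alpha_k}$ satisfies $\mu_T*g=0$, and $\hat\mu_T$ is the symbol of $T$. Thus $z$ is a common zero of the symbols.

Fix $T\in\mathcal T$, and let $p$ be the order of the zero of $\hat\mu_T$ at $z$. Whenever $\hat\mu(z)=0$, the function

$$\nu(y)=\int_{(-\infty,y]}e^{-z(y-w)}\mu(dw)$$

is bounded and has compact support. It satisfies $(\partial+z)\nu=\mu$ in the sense of distributions, so $\hat\mu(\xi)=(z-\xi)\hat\nu(\xi)$. Applying this $p$ times gives a bounded function $\rho$ of compact support with $(\partial+z)^p\rho=\mu_T$ and $\hat\rho(z)\ne0$.

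Then $(\partial+z)^p(\rho*g)=0$, while $\rho*g\not\equiv0$ by (2.1). Therefore

$$(\rho*\varphi*g_0)(y)=Q(y)e^{-zy}$$

for a nonzero polynomial $Q$. The left side tends to $0$ as $y\to\infty$, so $\operatorname{Re}z>0$. The right side is then unbounded and vanishes on no half-line. Since $\rho*\varphi$ has compact support, $g_0$ has the same two properties. $\square$

**Proof of Theorem 2.2:** Put $T_\lambda f(x)=\sum_{j\in J_\lambda}f(x/a_j)$, an operator with symbol $P_\lambda$, and put $M_\lambda(x)=\prod_{j\in J_\lambda}F(x/a_j)$. Independence gives

$$G(s,t)=F_X(s)F_Y(t)\prod_{\lambda\in\Lambda}M_\lambda(\min(s,t/\lambda)).\tag{2.2}$$

*Sufficiency.* Assume (A)–(C) and $G=\tilde G$. If $x>\ell$, then $x/a_j>\ell$ and $x/c_j>\ell$. This is clear for $\ell\in\{0,-\infty\}$ and follows from (A) otherwise. Hence, for $s,t>\ell$, all factors in (2.2) are positive and

$$\frac{F_U(s)F_V(t)}{G(s,t)}=\prod_\lambda M_\lambda(\max(s,t/\lambda)).$$

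The function $\Delta=\log(\tilde F/F)$ is locally bounded and right-continuous on $(\ell,\infty)$, has left limits, and tends to $0$ at $\infty$. With $H_\lambda=T_\lambda\Delta$ we obtain

$$\sum_\lambda H_\lambda(\max(s,t/\lambda))=0,\qquad s,t>\ell.\tag{2.3}$$

The *mixed difference* of a function $K$ over $[s,s']\times[t,t']$ is $K(s,t)+K(s',t')-K(s,t')-K(s',t)$. Fix $\lambda$ and a nonzero $x_0>\ell_\lambda:=\max(\ell,\ell/\lambda)$. For $x<x'$ near $x_0$, the rectangle $[x,x']\times[\lambda x,\lambda x']$ lies in $(\ell,\infty)^2$ and meets no line $t=\mu s$ with $\mu\in\Lambda\setminus\{\lambda\}$.

On this rectangle each term of (2.3) with index $\mu\neq\lambda$ depends on one variable only, so its mixed difference is zero. The term with index $\lambda$ has mixed difference $H_\lambda(x)-H_\lambda(x')$. Thus $H_\lambda$ is locally constant on $(\ell_\lambda,\infty)\setminus\{0\}$. Letting $x\to\infty$ gives

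$$T_\lambda\Delta(x)=0,\qquad x>\max(0,\ell_\lambda).\tag{2.4}$$

If $\ell<0$, then $H_\lambda$ equals the constant $|J_\lambda|\Delta(0-)$ on $(\ell_\lambda,0)$. Letting $s=t\uparrow0$ in (2.3) gives $n\Delta(0-)=0$. Hence

$$\Delta(0-)=0,\qquad T_\lambda\Delta(x)=0\quad\text{for }\ell_\lambda<x<0.\tag{2.5}$$

We now show that $\Delta=0$, in three cases.

*Case $\ell=0$.* By (2.4), every $T_\lambda$ annihilates $\Delta$ on $(0,\infty)$. If $r=\infty$, then $\Delta=0$ by (B) and assertion 1 of Lemma 2.1. If $r<\infty$, then $\Delta$ vanishes on $[r,\infty)$, and $\Delta=0$ by assertion 3.

*Case $\ell>0$.* By (A), all $a_j\le1$, and the number $m$ of indices with $a_j=c_j=1$ is positive. Equation (2.4) for $\lambda=1$ reads

$$\Delta(x)=-\frac1m\sum_{j\in J_1,\ a_j\ne1}\Delta(x/a_j),\qquad x>\ell.\tag{2.6}$$

Choose $q\in(0,1)$ that exceeds every $a_j$ in this sum. Formula (2.6) extends $\Delta$ successively to $(q\ell,\infty)$, $(q^2\ell,\infty)$, and so on. This gives a locally bounded right-continuous function $f$ on $(0,\infty)$ with $T_1f=0$.

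For each $\lambda$, the function $T_\lambda f$ is annihilated by $T_1$, and it vanishes near $\infty$ by (2.4). So $T_\lambda f=0$ by assertion 3 of the lemma. The argument of the previous case now gives $f=0$.

*Case $\ell<0$.* Here $\Delta$ is bounded on $(0,\infty)$. By (2.4) and assertion 2 it vanishes there, and hence also at $0$.

Put $f(x)=\Delta(-x)$ for $0<x<|\ell|$. This function is left-continuous, and $f(0+)=0$ by (2.5). If $\ell=-\infty$, then (2.5) says that $T_\lambda f=0$ on $(0,\infty)$ for all $\lambda$.

If $\ell$ is finite, (A) gives $a_j\ge1$ for all $j$ and $m\geq1$. By (2.5), $f$ satisfies the recursion in (2.6) on $(0,|\ell|)$. This recursion now extends $f$ outwards to $(0,\infty)$, with $T_1f=0$. Each $T_\lambda f$ is annihilated by $T_1$ and vanishes near $0$, so again $T_\lambda f=0$ on $(0,\infty)$.

In both situations $f=0$. For $r\ge0$ this follows from (C) and assertion 1. For $r<0$ it follows from assertion 3, since $f$ vanishes near $0$.

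Thus $F=\tilde F$ on $(\ell,\infty)$. From $F_U(s)=F_X(s)\prod_jF(s/a_j)$ we get $F_X=\tilde F_X$ on $(\ell,\infty)$, and likewise $F_Y=\tilde F_Y$. All six functions are right-continuous and vanish below $\ell$, so the triples coincide.

*Necessity of (B) and (C).* Suppose that one of these fails, and let $z$ be a common zero that violates it. Put $\sigma=\operatorname{Re}z$ and

$$h_\pm(x)=x^{-\sigma}\pm\frac{|\sigma|}{2|z|}\operatorname{Re}x^{-z},\qquad x>0.$$

These functions lie between $x^{-\sigma}/2$ and $3x^{-\sigma}/2$, and their derivatives have the sign of $-\sigma$. Since $T_\lambda x^{-z}=P_\lambda(z)x^{-z}=0$, we have $T_\lambda h_+=T_\lambda h_-$ for every $\lambda$.

If (B) fails, let $E_\pm(x)=e^{-h_\pm(x)}$ for $x>0$ and $E_\pm(x)=0$ for $x\le0$. If (C) fails, let $E_\pm(x)=e^{-h_\pm(-x)}$ for $x<0$ and $E_\pm(x)=1$ for $x\ge0$.

Take any distribution function $F_0$ with support $D$. Then $F_0E_+$ and $F_0E_-$ are distinct distribution functions with support $D$, and they give the same $M_\lambda$ for every $\lambda$. With $F_X=F_Y=F_0$, they give the same $G$ by (2.2).

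*Necessity of (A).* Let $\ell$ be finite and nonzero. If $a_j\ell>\ell$ for some $j$, then $G(s,t)=0$ for $s<a_j\ell$, whatever $F_X$ may be. So $F_X$ can be altered below $a_j\ell$ without changing $G$. The same argument applies to $F_Y$ if $c_j\ell>\ell$.

Suppose, then, that all the inequalities in (A) hold but no pair $(a_j,c_j)$ equals $(1,1)$. Then

$$\ell':=\min_j\max(\ell/a_j,\ell/c_j)>\ell.$$

Choose $x_1\in(\ell,\min(\ell',r))$ of the same sign as $\ell$, and a smooth $\phi\not\equiv0$ with compact support in $(\ell,x_1)$. Since $a_jx_1\le x_1$ and $c_jx_1\le x_1$, the functions $\phi(x/a_j)$ and $\phi(x/c_j)$ vanish for $x\ge x_1$.

Let $F_X=F_Y=F=F_0$, where $F_0$ is uniform on $D$ if $r<\infty$ and a shifted exponential law on $D$ otherwise. Put

$$\tilde F=F_0e^{\varepsilon\phi},\qquad \tilde F_X(s)=F_0(s)e^{-\varepsilon\sum_j\phi(s/a_j)},\qquad \tilde F_Y(t)=F_0(t)e^{-\varepsilon\sum_j\phi(t/c_j)}.$$

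On $(\ell,x_1]$, the derivative $(\log F_0)'$ is bounded below by a positive constant. So for small $\varepsilon>0$ these are distribution functions with support $D$. For $s,t>\ell$ we have $\max(s/a_j,t/c_j)>\ell'$, and therefore

$$\tilde G(s,t)/G(s,t)=\exp\Big(-\varepsilon\sum_j\phi(\max(s/a_j,t/c_j))\Big)=1.$$

Elsewhere $G=\tilde G=0$. Hence the model is not identifiable on $D$. $\square$

**Corollary 2.1:** If some ratio $c_j/a_j$ occurs at most twice, then (A) alone is necessary and sufficient. In particular, for all positive $a,b,c,d$, the law of

$$(\max(X,aZ_1,bZ_2),\ \max(Y,cZ_1,dZ_2))$$

determines the laws of $X,Y,Z_1$ whenever their common support has infimum $0$ or $-\infty$. No continuity or differentiability is required.

**Proof:** The function $a^z$ has no zeros. If $a^z+b^z=0$, then $a\ne b$ and $|a^z|=|b^z|$, so $\operatorname{Re}z=0$. Hence (B) and (C) hold. A one-point support is trivial. $\square$

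The last assertion of the corollary does not extend to $n=3$. Take $(a_j)=(c_j)=(1,1,2)$. The zeros of $2+2^z$ lie on $\operatorname{Re}z=1$, so the model is identifiable on $\mathbb R$ but not on $[0,\infty)$. Indeed, both of the infinitely differentiable distribution functions

$$F_\pm(x)=\exp\Big\{-\frac1x\Big(1\pm\frac1{10}\cos(\pi\log_2x)\Big)\Big\},\qquad x>0,$$

satisfy $F_\pm(x)^2F_\pm(x/2)=e^{-4/x}$. For $(a_j)=(c_j)=(1,2,2)$ the zeros lie on $\operatorname{Re}z=-1$, and the roles of $\mathbb R$ and $[0,\infty)$ are reversed.

Only common zeros matter. If $(a_j)=(1,1,2,1,1,3)$ and $(c_j)=(1,1,2,2,2,6)$, then $P_1=2+2^z$ and $P_2=2+3^z$ both have zeros in the right half-plane. They share none, so the model is identifiable on $[0,\infty)$.

We turn to coefficients of arbitrary signs, with $D=\mathbb R$. A zero coefficient makes $U$ or $V$ nonnegative and hides the negative part of $X$ or $Y$. We therefore take all coefficients to be nonzero.

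Call an index $j$ *positive* if $a_j,c_j>0$, *negative* if $a_j,c_j<0$, and *mixed* if $a_jc_j<0$. Let $\Lambda$ now be the set of ratios $c_j/a_j$ that are positive, and define $J_\lambda$ as before. Put

$$P_\lambda^+(z)=\sum_{j\in J_\lambda,\ a_j>0}a_j^{\,z},\qquad P_\lambda^-(z)=\sum_{j\in J_\lambda,\ a_j<0}|a_j|^z .$$

**Theorem 2.3:** (Arbitrary signs) Let the $a_j,c_j$ be nonzero real numbers. If there is a mixed index, admit only continuous distribution functions for $Z_1$. The model (1.1) is identifiable on $\mathbb R$ if and only if one of the following holds.

- **(i)** Positive and negative indices both occur, and $P_\lambda^+P_\mu^-\not\equiv P_\mu^+P_\lambda^-$ for some $\lambda,\mu\in\Lambda$.
- **(ii)** There is a mixed index, and exactly one of the other two kinds of index occurs.
- **(iii)** All indices are positive or all are negative, and the functions $P_\lambda^++P_\lambda^-$, $\lambda\in\Lambda$, have no common zero with $\operatorname{Re}z<0$.

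**Proof:** If all indices are positive or all are negative, apply Theorem 2.2 to $Z_j$ or to $-Z_j$. We exclude this case from now on.

Let $F_j$ and $K_j$ be the distribution functions of $a_jZ_j$ and $c_jZ_j$. Put

$$u_j=\frac{1-F_j}{F_j},\qquad v_j=\frac{1-K_j}{K_j},\qquad M_\lambda=\prod_{j\in J_\lambda}F_j,$$

$$\Omega=\{(s,t):s/|a_j|+t/|c_j|>0\text{ for every mixed }j\}.$$

If there is no mixed index, then $\Omega=\mathbb R^2$. Otherwise $G=0$ outside $\Omega$, because $F$ is continuous.

For mixed $j$ and $(s,t)\in\Omega$, the events $\{a_jZ_j>s\}$ and $\{c_jZ_j>t\}$ are disjoint. The values of $Z_j$ for which neither occurs form a nondegenerate interval. Hence

$$0<P(a_jZ_j\le s,\ c_jZ_j\le t)=F_j(s)+K_j(t)-1=F_j(s)K_j(t)\big(1-u_j(s)v_j(t)\big).$$

It follows that, on $\Omega$,

$$\log\frac{F_U(s)F_V(t)}{G(s,t)}=\sum_\lambda\log M_\lambda(\max(s,t/\lambda))+R(s,t),$$

where

$$R(s,t)=-\sum_{j\text{ mixed}}\log\big(1-u_j(s)v_j(t)\big).$$

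Let $F^*$ be the distribution function of $-Z_1$, and put $\Delta=\log(\tilde F/F)$ and $\Delta^*=\log(\tilde F^*/F^*)$. Let $T_\lambda^\pm$ be the dilation operator with symbol $P_\lambda^\pm$. Then

$$H_\lambda:=\log(\tilde M_\lambda/M_\lambda)=T_\lambda^+\Delta+T_\lambda^-\Delta^*,$$

and $G=\tilde G$ implies

$$\sum_\lambda H_\lambda(\max(s,t/\lambda))=R(s,t)-\tilde R(s,t),\qquad(s,t)\in\Omega.\tag{2.7}$$

Conversely, suppose that $F$ and $\tilde F$ satisfy (2.7). The choice

$$F_X=\prod_j\tilde F_j,\qquad \tilde F_X=\prod_jF_j,\qquad F_Y=\prod_j\tilde K_j,\qquad \tilde F_Y=\prod_jK_j$$

gives laws with support $\mathbb R$ for which $F_U=\tilde F_U$ and $F_V=\tilde F_V$, and hence $G=\tilde G$. Also, $F$ and $G$ together determine $F_X$ and $F_Y$. So the model is identifiable exactly when (2.7) forces $F=\tilde F$.

*Sufficiency.* Assume (2.7). We first prove that

$$H_\lambda=0\quad\text{on }(0,\infty),\qquad\lambda\in\Lambda.\tag{2.8}$$

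Fix $\lambda$ and $0<x<x'$. Take a partition $x=x_0<\dots<x_k=x'$ so fine that no rectangle $[x_{i-1},x_i]\times[\lambda x_{i-1},\lambda x_i]$ meets a line $t=\mu s$ with $\mu\in\Lambda\setminus\{\lambda\}$. These rectangles lie in $\Omega$. Over the $i$th rectangle, the left side of (2.7) has mixed difference $H_\lambda(x_{i-1})-H_\lambda(x_i)$.

For mixed $j$, we have $u_jv_j\le u_j(x)v_j(\lambda x)<1$ on all these rectangles, and likewise for $\tilde u_j\tilde v_j$. Also $\partial_u\partial_v[-\log(1-uv)]=(1-uv)^{-2}$. Therefore

$$|H_\lambda(x)-H_\lambda(x')|\le C\sum_{j\text{ mixed}}\sum_{i=1}^k\big(|\delta_iu_j|\,|\delta_iv_j|+|\delta_i\tilde u_j|\,|\delta_i\tilde v_j|\big),$$

where $\delta_i$ is the increment along the corresponding side of the $i$th rectangle and $C$ does not depend on the partition. The functions on the right are monotone and continuous, so the right side tends to $0$ with the mesh. Thus $H_\lambda$ is constant on $(0,\infty)$. It tends to $0$ at $\infty$, which proves (2.8).

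On $(0,\infty)$, the functions $\Delta$ and $\Delta^*$ are bounded and right-continuous, and they tend to $0$ at $\infty$.

Suppose that (i) holds. By (2.8), the nonzero operator $T_\lambda^+T_\mu^--T_\mu^+T_\lambda^-$ annihilates both $\Delta$ and $\Delta^*$ on $(0,\infty)$. By assertion 2 of Lemma 2.1, both vanish there. The two laws therefore agree on $(0,\infty)$ and on $(-\infty,0)$, and so $F=\tilde F$.

Suppose that (ii) holds. After replacing every $Z_j$ by $-Z_j$ if necessary, all indices that are not mixed are positive. After interchanging $U$ and $V$ if necessary, the set $N=\{j:a_j>0>c_j\}$ is nonempty.

Now (2.8) reads $T_\lambda^+\Delta=0$, so Lemma 2.1 gives $F=\tilde F$ on $[0,\infty)$. Every point of $\Omega$ has a positive coordinate, so (2.7) and (2.8) give $R=\tilde R$ on $\Omega$. To recover $F$ on the negative half-line, put

$$\omega(x)=\frac{F(-x)}{1-F(-x)}\cdot\frac{1-F(0)}{F(0)},\qquad x\ge0.$$

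This function is continuous and decreases strictly from $1$ to $0$.

Let $t>0$, and let $x\ge0$ be so small that $(-x,t)\in\Omega$. For a mixed index $j\notin N$, the product $u_j(-x)v_j(t)$ involves only values of $F$ on $[0,\infty)$. These terms cancel in $R(-x,t)=\tilde R(-x,t)$, leaving

$$\sum_{j\in N}\log\Big(1-\frac{\omega(t/|c_j|)}{\omega(x/a_j)}\Big)=\sum_{j\in N}\log\Big(1-\frac{\tilde\omega(t/|c_j|)}{\tilde\omega(x/a_j)}\Big).\tag{2.9}$$

Let $f=\log[(1-\tilde\omega)/(1-\omega)]$. This function is continuous on $(0,\infty)$ and tends to $0$ at $\infty$. Putting $x=0$ in (2.9) gives

$$\sum_{j\in N}f(t/|c_j|)=0,\qquad t>0.\tag{2.10}$$

Next fix $t=1$, and subtract (2.9) at $x$ from (2.9) at $0$. For $0<q<1$, the function $y\mapsto\log(1-q/y)$ has a positive derivative at $y=1$. Hence the ratio of the sums

$$\sum_{j\in N}\big(1-\omega(x/a_j)\big)\qquad\text{and}\qquad\sum_{j\in N}\big(1-\tilde\omega(x/a_j)\big)$$

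stays between two positive constants as $x\downarrow0$. By monotonicity, each sum lies between its term with the smallest $a_j$ and $|N|$ times that term. So $f$ is bounded near $0$, and hence on $(0,\infty)$.

By (2.10) and assertion 2 of Lemma 2.1, $f=0$. Thus $\omega=\tilde\omega$. Since $F(0)=\tilde F(0)$, we conclude that $F=\tilde F$.

*Necessity.* In each remaining case we exhibit continuous $F\ne\tilde F$ with support $\mathbb R$ that satisfy (2.7).

For $\theta>1$, consider the proportional odds transformation of Marshall and Olkin (1997),

$$\tilde F=F/W,\qquad W=F+\theta(1-F).\tag{2.11}$$

For mixed $j$, it multiplies one of $u_j,v_j$ by $\theta$ and the other by $1/\theta$. So $R=\tilde R$. If all indices are mixed, (2.7) therefore holds for any continuous $F$ with support $\mathbb R$. For $n=1$, this is the ambiguity that Kotlarski (1978) excludes in his theorem on a minimum and a maximum by prescribing one value of $F$.

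It remains to treat the case where positive and negative indices both occur and (i) fails. Put $T^\pm=\sum_\mu T_\mu^\pm$. Summing the identities $P_\lambda^+P_\mu^-=P_\mu^+P_\lambda^-$ over $\mu$ gives

$$T_\lambda^+T^-=T_\lambda^-T^+,\qquad\lambda\in\Lambda.\tag{2.12}$$

Suppose first that there is a mixed index. Let $g(x)=e^{-x^2}$, let $\log\theta$ be the number of indices that are not mixed, and define

$$\log W=T^-g\ \text{ on }[0,\infty),\qquad \log W=\log\theta-T^+g\ \text{ on }(-\infty,0].$$

The two formulas agree at $0$, and $W$ decreases strictly and continuously from $\theta$ to $1$. Take $F=(\theta-W)/(\theta-1)$ and $\tilde F=F/W$. Then (2.11) holds, so $R=\tilde R$.

On $(0,\infty)$ we have $\Delta=-T^-g$ and $\Delta^*=T^+g$, so $H_\lambda=0$ there by (2.12). Since $\max(s,t/\lambda)>0$ on $\Omega$, equation (2.7) holds.

Suppose finally that there is no mixed index. Let $g(x)=e^{-x}$, and put $A(x)=(T^-g)(x)$ and $B(x)=(T^+g)(-x)$ for real $x$. Then $A$ decreases strictly from $\infty$ to $0$, and $B$ increases strictly from $0$ to $\infty$. Define

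$$F=\frac{1-e^{-B}}{e^A-e^{-B}},\qquad\tilde F=e^AF.$$

Direct calculation gives $1-\tilde F=e^{-B}(1-F)$ and

$$\frac F{1-F}=\frac{1-e^{-B}}{e^A-1},\qquad\frac{\tilde F}{1-\tilde F}=\frac{e^B-1}{1-e^{-A}}.$$

Both ratios increase strictly from $0$ to $\infty$. So $F$ and $\tilde F$ are distinct continuous distribution functions with support $\mathbb R$. On all of $\mathbb R$ we have $\Delta=T^-g$ and $\Delta^*=-T^+g$. By (2.12), every $H_\lambda$ vanishes, and (2.7) holds. $\square$

For $n=2$, the condition on zeros in (iii) is automatic, as in Corollary 2.1. Theorem 2.3 then takes the following form.

**Corollary 2.2:** Let $U=\max(X,aZ_1,bZ_2)$ and $V=\max(Y,cZ_1,dZ_2)$ with $abcd\ne0$. Under the convention of Theorem 2.3, identifiability on $\mathbb R$ fails exactly when $ac$ and $bd$ are both negative, or $(b,d)$ is a negative multiple of $(a,c)$. In particular, for $a,c>0$ and $b,d<0$, the model is identifiable on $\mathbb R$ if and only if $ad\ne bc$.

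## 3. Conditions for identifiability by maxima of max-independent random variables

**Definition:** (Prakasa Rao (2023)) Random variables $X_1,\dots,X_k$ are *max-independent* with *generator* $\beta$ if their joint distribution function equals $\beta(x_1,\dots,x_k)\prod_iF_{X_i}(x_i)$, where $0<\beta\le1$ and $\beta\to1$ as any one argument tends to $\infty$.

The proof of Theorem 3.1 of Prakasa Rao (2024) compares two systems with the same generator. Part (a) below extends Theorem 2.2 to that setting, and part (b) shows that the restriction to one generator is essential.

**Theorem 3.1:** Let all $a_j,c_j$ be positive. Consider max-independent systems $(X,Y,Z_1,\dots,Z_n)$ with identically distributed $Z_j$, and define $(U,V)$ by (1.1).

(a) Let $D$ be a closed set with $\inf D=\ell<r=\sup D$, and assume (A)–(C). Among systems with a given generator whose marginal laws have support $D$, the law of $(U,V)$ determines $F_X$, $F_Y$ and $F$.

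(b) For every $n\ge1$ and all positive coefficients, there are two systems with smooth positive densities on $\mathbb R^{n+2}$ that give the same law of $(U,V)$ but differ in each of $F_X$, $F_Y$ and $F$. One of the two systems has independent components.

**Proof:** Write $m_j=\min(s/a_j,t/c_j)$.

(a) The function $G(s,t)$ equals the right side of (2.2) multiplied by the known positive number $\beta(s,t,m_1,\dots,m_n)$. Divide by this number and apply Theorem 2.2.

(b) Let the first system consist of independent variables with the logistic distribution function $L(x)=1/(1+e^{-x})$. Choose a smooth $\phi\ge0$, not identically zero, with support in $[0,1]$. Choose a smooth $\chi\ge0$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put

$$\Psi(s,t,z_1,\dots,z_n)=\Big[\sum_j\phi\Big(\frac s{a_j}+\frac t{c_j}-z_j\Big)\Big]\prod_k\chi\Big(z_k-\frac s{a_k}\Big)\chi\Big(z_k-\frac t{c_k}\Big).$$

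The function $\Psi$ and each of its derivatives are bounded.

Where $\Psi\ne0$, we have $z_k<m_k+1$ for all $k$, and $s/a_j+t/c_j-z_j\le1$ for some $j$. For that $j$ it follows that $s<2a_j$ and $t<2c_j$. Hence $\Psi$ is supported in $(-\infty,M]^{n+2}$ for some finite $M$.

Define $\beta=e^{-\varepsilon\Psi}$ and

$$\tilde F=Le^{-\varepsilon\phi},\qquad\tilde F_X(s)=L(s)e^{\varepsilon\sum_j\phi(s/a_j)},\qquad\tilde F_Y(t)=L(t)e^{\varepsilon\sum_j\phi(t/c_j)}.$$

Since $L'/L=1-L$, these three functions are distribution functions with smooth positive densities for small $\varepsilon>0$. On $(-\infty,M]$, their logarithmic derivatives lie between two positive constants that do not depend on $\varepsilon$.

Let $\Pi=\tilde F_X(s)\tilde F_Y(t)\prod_j\tilde F(z_j)$ and $\Phi=\Pi\beta$. Differentiating $\Phi$ once in each variable gives $\Pi\,(\beta\gamma+O(\varepsilon))$, where $\gamma$ is the product of the $n+2$ logarithmic derivatives. The error term is uniform and vanishes outside $(-\infty,M]^{n+2}$. So this derivative is positive everywhere for small $\varepsilon$.

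Moreover, $\Phi\to0$ as any argument tends to $-\infty$, and $\beta=1$ once any argument exceeds $M$. Thus $\Phi$ is the distribution function of a max-independent system with generator $\beta$ and marginals $\tilde F_X,\tilde F_Y,\tilde F,\dots,\tilde F$. Each of these marginals differs from $L$.

Finally, $\Psi(s,t,m_1,\dots,m_n)=\sum_j\phi(\max(s/a_j,t/c_j))$. Since $\tilde G(s,t)=\Phi(s,t,m_1,\dots,m_n)$, we obtain

$$\log\frac{\tilde G(s,t)}{G(s,t)}=\varepsilon\sum_j\Big[\phi\Big(\frac s{a_j}\Big)+\phi\Big(\frac t{c_j}\Big)-\phi(m_j)-\phi\Big(\max\Big(\frac s{a_j},\frac t{c_j}\Big)\Big)\Big]=0 .\qquad\square$$

With $n=1$ and $a_1=c_1=1$, part (b) shows that the generator must also be held fixed in Theorem 2.2 of Prakasa Rao (2023).
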